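# On the Generalization Power of Individual Layers in Overfitted Deep Neural Tangent Kernel Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how the test error of an overfitted ReLU neural tangent kernel (NTK) model depends on which layers are trained. We consider infinitely wide networks with $L$ hidden layers and layer-wise learning rates, fitted to $n$ noisy samples on the unit sphere in a fixed dimension $d\ge3$. We prove a formula for the test error whose relative error vanishes whenever the test error itself can vanish. In that regime, training only the layer at relative depth $(1+\sqrt{33})/16\approx0.42$ learns asymptotically the same function as training all layers. The bottom layer behaves very differently. For polynomial targets, its best error over all depths is worse than that of the middle layer by a power of $n$, and for $d=3$ it is inconsistent for every choice of depth. However, at limited depth and for $d\ge5$, training only the bottom layer reduces the error to at most the order of the cube of the all-layer error. None of this is visible from the learnable set, which we show to be the same for all these models. This last result also proves a conjecture of Ju, Lin and Shroff.

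## 1 Introduction

NTK models (Jacot et al., 2018) offer a tractable way to study why neural networks can fit noisy data exactly and still generalize. Ju et al. (2021) bounded the test error of the overfitted 2-layer NTK model for a "learnable set" of ground-truth functions. Ju et al. (2022) then treated a 3-layer network in which only the middle layer is trained. They found that the learnable set loses nothing when the other layers are frozen.

Their work raises two questions, in its Remark 1 and in its conclusion. First, does training the middle layer alone give the same benefit as training all layers? Their answer concerns the learnable set and leaves the test error open. Second, would another layer do as well as the middle one?

To answer these questions, we study the min-$\ell_2$-norm solution at arbitrary depth, with a separate learning rate for each layer. Our estimates are uniform in the depth, the rates, and the ground-truth function. The first answer turns out to be yes, and the second no.

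**Analyzing the Generalization Error:** Up to constants, the choice of trained layers affects the spectrum only through one number, their *effective position* (Theorem 1). If $L\lesssim n^{1/(d-1)}$, no choice removes the effect of noise. If $L\gg n^{1/(d-1)}$, we identify the learned function, and hence the test error up to a factor $1+o(1)$ (Theorem 2).

**Replacing All Layers by One:** For $L\gg n^{1/(d-1)}$, training all layers and training only layer $\lceil\eta_*L\rceil$, where $\eta_*=(1+\sqrt{33})/16$, give predictors whose distance is negligible compared with their error (Theorem 3).

**Separating the Layers:** With the depth tuned, the middle layer is order-optimal for polynomial targets, while the bottom layer loses a power of $n$ in every dimension. For $d=3$ their errors are of order $\sqrt{(\log n)/n}$ and $1$, respectively. At smaller depths, freezing layers can gain a power of $n$ (Theorem 4).

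**Characterizing the Learnable Set:** All these models have the same learnable set as the 2-layer NTK with bias, under every $L^q$ constraint (Proposition 5). Ju et al. (2022) proved an inclusion for $q=2$ and conjectured it for $q=1$.

Our work is related to several lines of research. Zhang et al. (2022) observed experimentally that layers play unequal roles. Dandi and Jacot (2021) showed that early layers contribute relatively more to high frequencies, and Martens et al. (2021) discussed the per-layer kernels of very deep networks. These works do not determine the test error. At fixed depth, deep and shallow ReLU NTKs have essentially the same function space (Geifman et al., 2020; Chen and Xu, 2021; Bietti and Bach, 2021), and interpolation with such kernels is inconsistent in fixed dimension (Rakhlin and Zhai, 2019; Haas et al., 2023). Haas et al. showed that a narrow spike in the kernel can restore consistency. They create it by modifying the activation, and Park et al. (2025) create it by modifying the initialization. We use the same mechanism, but with standard activation and initialization.

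The evolution of angles with depth has been studied by Hayou et al. (2019), Buchanan et al. (2021), and Terjék and González-Sánchez (2025). Radhakrishnan et al. (2022) take infinite depth at fixed $n$, where the ReLU NTK reduces to a majority vote. Error formulas of the kind in Theorem 2 were predicted by Bordelon et al. (2020). They were proved by Mei et al. (2022) and Misiakiewicz and Saeed (2024) under concentration assumptions on the eigenfunctions, which we do not need. To our knowledge, the dependence of the test error on the trained layers has not been determined before.

## 2 System Model

Let $\mathcal S^{d-1}$ be the unit sphere in $\mathbb R^d$, and put $m=d-1$. We assume $d\ge3$ unless stated otherwise. Norms of functions refer to the uniform probability measure $\mu$, and $\|\cdot\|$ is the $L^2$ norm.

The network has $L\ge2$ hidden layers of width $p$:
$$h_0=x,\qquad h_k=\sqrt{2/p}\,\max(W_kh_{k-1},0)\quad(1\le k\le L),\qquad\text{output}=W_{L+1}h_L.$$
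All initial weights are independent standard Gaussians. "Layer $k$" means the weights $W_k$. Define
$$\rho(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi},\qquad\text{so that}\qquad\rho'(t)=1-\frac{\arccos t}\pi ,$$
and let $\rho_i$ be the $i$-fold iterate of $\rho$. As $p\to\infty$, the inner product of the gradients with respect to $W_k$ at inputs $x,z$ converges to $K_k(x^Tz)$, where (Jacot et al., 2018; Arora et al., 2019)
$$K_k(t)=\rho_{k-1}(t)\prod_{i=k-1}^{L-1}\rho'(\rho_i(t)),\qquad1\le k\le L+1.\tag{1}$$
We work in this infinite-width limit.

Layer $k$ is trained with rate $\omega_k\ge0$, and $\omega_k=0$ means that it is frozen. The kernel of the linearized model is
$$K=\frac1Z\sum_{k=1}^{L+1}\omega_kK_k,$$
where $Z$ is chosen so that $K(1)-K(0)=1$. This scaling does not affect the learned function. Given samples $(X_i,y_i)$, $1\le i\le n$, gradient descent on the change of the output converges to the minimum-norm interpolant
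$$\hat f(x)=[K(x^TX_i)]_i^T\,[K(X_i^TX_j)]_{i,j}^{-1}\,y .$$
The matrix is invertible almost surely (Lemma 8). We study $\mathrm{MSE}=\mathsf E\|\hat f-f\|^2$.

**Assumption 1.** The $X_i$ are i.i.d. with law $\mu$, and $y_i=f(X_i)+\epsilon_i$ with $f\in L^2(\mu)$. The $\epsilon_i$ are i.i.d., independent of the inputs, with mean $0$ and variance $\sigma^2$. The rates are not all zero, and $\omega_{L+1}\le\omega_L$.

Three choices recur. *Bottom* training uses only layer $1$. *Middle* training uses only layer $\lceil(L+1)/2\rceil$. *All-layer* training has $\omega_k=1$ for all $k$. Middle training with $L=2$ is the infinite-width model of Ju et al. (2022).

**Remark 1.** The condition $\omega_{L+1}\le\omega_L$ excludes training the top layer alone. That is a random-feature model, whose kernel is smoother.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, except in Theorems 3 and 4, where they may also depend on the quantities held fixed. We write $a\ll b$ for $a/b\to0$ and $a\sim b$ for $a/b\to1$.

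## 3 Generalization Performance

We first describe the spectrum of $K$ and express the test error through it. We then compare different choices of trained layers.

### 3.1 The effective position of the trained layers

Let $T$ be the integral operator of $K$. It multiplies spherical harmonics of degree $\ell$ by a number $\lambda_\ell$. These harmonics span a space of dimension $N_\ell\asymp(1+\ell)^{m-1}$, and $f_\ell$ denotes the projection of $f$ onto that space.

**Definition 1.** The *effective position* $\kappa\in[1,L]$ is given by
$$\kappa^2=\frac1\Omega\sum_{k=1}^L\omega_k(L+1-k)\,k^2,\qquad\Omega=\sum_{k=1}^L\omega_k(L+1-k).$$

If only layer $k$ is trained, then $\kappa=k$. For all-layer training, $\kappa\asymp L$.

**Theorem 1.** *For every $d\ge2$, $L\ge2$ and $\ell\ge1$,*
$$\lambda_\ell\asymp\Psi(\ell):=\int_\ell^\infty\frac{L\,(r+\kappa)^2}{r^m\,(r+L)^4}\,dr .$$
*Moreover, $\lambda_0\ge K(0)+\lambda_2$.*

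Thus $\lambda_\ell\asymp L\ell^{-d}$ for $\ell\ge L$, whichever layers are trained. For $1\le\ell\le L$, evaluating the integral gives
$$\lambda_\ell\asymp\frac{\kappa^2}{L^3\ell^{m-1}}+\frac1{L^3}\cdot\begin{cases}L,&d=3,\\ \log(2L/\ell),&d=4,\\ \ell^{3-m},&d\ge5.\end{cases}\tag{2}$$

The two terms have different origins. The activation patterns above the trained layer distinguish inputs at angle $\theta\gtrsim1/L$. This gives the kernel a spike of width $1/L$, with a tail $(L\theta)^{-3}$. The layers below the trained one pull distant inputs together, which adds the longer tail $\kappa^2/(L^3\theta)$. The spike absorbs the noise and the tails carry the signal.

### 3.2 A formula for the generalization error

Let $S$ be the rotation-invariant kernel with eigenvalues $s_\ell=\lambda_\ell/(1+n\lambda_\ell)$. Define
$$\bar f=\sum_{\ell\ge0}\frac{n\lambda_\ell}{1+n\lambda_\ell}f_\ell+\sum_{i=1}^n\epsilon_iS(\cdot,X_i).$$
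Its error is
$$\mathcal R:=\mathsf E\|\bar f-f\|^2=\underbrace{\sum_{\ell\ge0}\frac{\|f_\ell\|^2}{(1+n\lambda_\ell)^2}}_{\text{Term A}}+\underbrace{\frac{\sigma^2}n\sum_{\ell\ge0}N_\ell\Big(\frac{n\lambda_\ell}{1+n\lambda_\ell}\Big)^2}_{\text{Term B}}.$$
Put $\delta=n/L^m$ and $\tau=\delta^{1/m}+1/n$.

**Theorem 2.** *Let $n\ge2$.*

*(a) If $\delta\le1$, then $\mathsf E\|\hat f-\bar f\|^2\lesssim\tau^{1/3}\mathcal R$, and consequently $|\mathrm{MSE}-\mathcal R|\lesssim\tau^{1/6}\mathcal R$.*

*(b) For every $\delta$, $\mathrm{MSE}\gtrsim\sigma^2\min(1,\delta)$.*

With noise present, part (b) shows that the error can vanish only if $\delta\to0$. Part (a) then gives $\mathrm{MSE}\sim\mathcal R$.

### 3.3 One layer can replace all layers

By Theorems 1 and 2, when $\tau$ is small, any choice of rates has the same error up to constants as training layer $\lceil\kappa\rceil$ alone. In particular, middle training matches all-layer training for every $f$ and $\sigma$. A sharper comparison uses the following quantity.

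**Definition 2.** With $\eta_k=(k-1)/L$, the *equivalent depth* is
$$\Lambda=L\cdot\frac{\sum_{k\le L}\omega_k(1-\eta_k^3)}{\sum_{k\le L}3\omega_k\eta_k^2(1-\eta_k)} .$$

**Theorem 3.** *Fix $f\in L^2(\mu)$ and $\sigma>0$, and let $n\to\infty$. Consider two sequences of models trained on the same data, each with $L\gg n^{1/m}$ and $\liminf\kappa/L>0$. If their equivalent depths satisfy $\Lambda^{(1)}\sim\Lambda^{(2)}$, then*
$$\mathsf E\|\hat f^{(1)}-\hat f^{(2)}\|^2=o\big(\mathrm{MSE}^{(1)}\big).$$

All-layer training has $\Lambda\sim3L$. A single layer at relative depth $\eta\in(0,1]$ has $\Lambda\sim L(1+\eta+\eta^2)/(3\eta^2)$. These agree when $8\eta^2-\eta-1=0$. Hence, in the sense of Theorem 3, the following procedures learn the same function:

- training all layers at depth $L$;
- training only layer $\lceil\eta_*L\rceil$ at depth $L$, where $\eta_*=(1+\sqrt{33})/16$;
- training only the middle layer at depth $\lceil9L/7\rceil$;
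- training only the weights into the last hidden layer at depth $3L$.

### 3.4 Different layers have different generalization power

**Theorem 4.** *Fix $\sigma>0$ and a non-constant $f\in L^2(\mu)$, and let $n\to\infty$. In (b) and (c), assume that $f$ is a polynomial.*

*(a) For any sequence of depths and rates, $\mathrm{MSE}\to0$ if and only if*
$$\frac{L^3}{\kappa^2+E_d}\ll n\ll L^{d-1},\qquad\text{where }E_3=L,\quad E_4=\log L,\quad E_d=1\text{ for }d\ge5.$$

*(b) The order of $\inf_{L\ge2}\mathrm{MSE}$ is given by the table. No choice of rates improves on the order in the last column.*

| $d$ | Bottom training | Middle or all-layer training |
|---|---|---|
| $3$ | $1$ | $\sqrt{(\log n)/n}$ |
| $4$ | $(\log n)^{-2/3}$ | $n^{-4/7}$ |
| $5$ | $n^{-1/5}$ | $n^{-3/5}$ |
| $6$ | $n^{-4/11}$ | $n^{-8/13}$ |
| $7$ | $\sqrt{(\log n)/n}$ | $n^{-5/8}$ |
| $\ge8$ | $n^{-(2d-8)/(3d-9)}$ | $n^{-(2d-4)/(3d-5)}$ |

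*(c) Let $L_*=n^{(2d-1)/(9d-15)}$. If $d\ge5$ and $n^{1/m}\ll L\le L_*$, then at this common depth*
$$\mathrm{MSE}_{\rm bottom}\lesssim(\mathrm{MSE}_{\rm all})^3\to0 .$$
*If $d\ge8$, training only layer $\lceil n^{1/(3d-5)}\rceil$ at depth $\lceil L_*\rceil$ attains the order in the last column. All-layer training attains that order only for $L\asymp n^{(2d-3)/(3d-5)}$.*

**Low layers can fail at every depth:** For $d=3$, the condition in (a) forces $\kappa\gg\sqrt L$. Training any subset of the lowest $O(\sqrt L)$ layers, with any rates, is therefore inconsistent however the depth is chosen.

**Freezing can substitute for depth:** For large $d$, all-layer training needs depth about $n^{2/3}$ to reach its best error. One well-placed layer reaches the same order at depth about $n^{2/9}$.

## 4 Types of Ground-Truth Functions

One might expect the separations in Theorem 4 to come from different learnable sets. They do not. For a kernel $H$ and $1\le q\le\infty$, let
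$$\mathcal F_q(H)=\Big\{\int H(x^Tz)g(z)\,d\mu(z):\ \|g\|_q<\infty\Big\}.$$
Ju et al. (2022) define the learnable set with $q=\infty$ and compare models with $q=2$. Up to a constant factor, their 2-layer kernel with bias $b\in[0,1)$ is $K^{\rm Two}_b(t)=u\rho'(u)$, where $u=(1-b^2)t+b^2$.

**Proposition 5.** *Let $d\ge2$, $1\le q\le\infty$ and $b\in(0,1)$. For every $L\ge2$ and all rates satisfying Assumption 1,*
$$\mathcal F_q(K^{\rm Two}_0)\subsetneq\mathcal F_q(K^{\rm Two}_b)=\mathcal F_q(K).$$

Taking $q=1$ and middle training with $L=2$ proves their conjecture. Proposition 5 also shows the limits of comparing models by their learnable sets. For $d=3$, bottom and middle training have identical learnable sets at every depth, yet only the latter can be made consistent.

## 5 Conclusion

We have determined how the trained layers govern the test error of overfitted deep NTK models. One interior layer can reproduce all-layer training, while the bottom layer has a different consistency range and different rates. Our results concern infinite width and uniform inputs, and the separations require a depth that grows with $n$. Remaining questions include (i) how wide the frozen and trained layers must be, (ii) the test error for $d=2$ and for top-layer training, and (iii) what survives when the weights move far from initialization.

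## References

- S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.
- A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
- B. Bordelon, A. Canatar, C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. ICML, 2020.
- S. Buchanan, D. Gilboa, J. Wright. Deep networks and the multiple manifold problem. ICLR, 2021.
- L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.
- F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer, 2013.
- Y. Dandi, A. Jacot. Understanding layer-wise contributions in deep neural networks through spectral analysis. arXiv:2111.03972, 2021.
- A. Geifman, A. Yadav, Y. Kasten, M. Galun, D. Jacobs, R. Basri. On the similarity between the Laplace and neural tangent kernels. NeurIPS, 2020.
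- M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. NeurIPS, 2023.
- S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.
- P. Ju, X. Lin, N. Shroff. On the generalization power of overfitted two-layer neural tangent kernel models. ICML, 2021.
- P. Ju, X. Lin, N. Shroff. On the generalization power of the overfitted three-layer neural tangent kernel model. arXiv:2206.02047, 2022.
- J. Martens et al. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765, 2021.
- S. Mei, T. Misiakiewicz, A. Montanari. Generalization error of random feature and kernel methods: Hypercontractivity and kernel matrix concentration. Appl. Comput. Harmon. Anal., 2022.
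- T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator. Preprint, 2024.
- J. Park, P. Bloebaum, S. Kasiviswanathan. Benign overfitting of two-layer ReLU networks in fixed dimension through localized initialization. arXiv:2505.11621, 2025.
- A. Radhakrishnan, M. Belkin, C. Uhler. Wide and deep neural networks achieve optimality for classification. arXiv:2204.14126, 2022.
- A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. COLT, 2019.
- S. Rippa. An algorithm for selecting a good value for the parameter $c$ in radial basis function interpolation. Adv. Comput. Math., 1999.
- D. Terjék, D. González-Sánchez. MLPs at the EOC: Spectrum of the NTK. arXiv:2501.13225, 2025.
- C. Zhang, S. Bengio, Y. Singer. Are all layers created equal? JMLR, 2022.

## A Useful Notations and Lemmas

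### A.1 Spherical harmonics

We use the following standard facts (see Dai and Xu, 2013, for background). A continuous kernel $H(x^Tz)$ has an eigenvalue $\lambda_\ell(H)$ on harmonics of degree $\ell$, and $|\lambda_\ell(H)|\le\|H(x^T\cdot)\|_1$. The spherical Laplacian $\Delta$ has eigenvalue $-\ell(\ell+m-1)$ there.

Call $H$ a *positive series* if it is a power series with non-negative summable coefficients. Then $\lambda_\ell(H)\ge0$, the harmonic expansion of $H$ converges uniformly, and $\sum_\ell N_\ell\lambda_\ell(H)=H(1)$.

The Funk–Hecke and Rodrigues formulas give, for $j\ge\ell$ with $j\equiv\ell\pmod2$,
$$\lambda_\ell(t^j)=2^{-j}\binom j{(j+\ell)/2}\frac{\Gamma(d/2)\,\Gamma((j+\ell)/2+1)}{\Gamma((j+\ell+d)/2)},$$
and $\lambda_\ell(t^j)=0$ otherwise. By Stirling's formula, for $j\ge1$,
$$\lambda_\ell(t^j)\lesssim j^{-m/2}e^{-c\ell^2/j},\qquad\lambda_\ell(t^j)\gtrsim j^{-m/2}\ \text{ if }j\ge\ell^2\text{ and }j\equiv\ell\ (\mathrm{mod}\ 2).\tag{3}$$

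Since $\rho'(t)=\frac12+\frac1\pi\arcsin t$, $\rho(0)>0$ and $\rho(1)=1$, all $\rho_i$ and $K_k$ are positive series. So is
$$G:=K-K(0),\qquad\text{with }G(0)=0,\quad G(1)=1.$$

### A.2 Evolution of angles

Define $\varphi$ on $[0,\pi]$ by $\cos\varphi(\theta)=\rho(\cos\theta)$. Let $\theta_0=\theta$ and $\theta_{i+1}=\varphi(\theta_i)$, and write $\theta_i'=d\theta_i/d\theta$.

**Lemma 6.** *The map $\varphi$ is smooth on $[0,\pi]$. For $0<\theta\le\pi/2$ and $0\le a\le b$,*
$$\theta_i\asymp\frac\theta{1+i\theta},\qquad\theta_i'\asymp\frac1{(1+i\theta)^2},\qquad\prod_{i=a}^{b-1}\Big(1-\frac{\theta_i}\pi\Big)=\Big(\frac{\theta_b}{\theta_a}\Big)^3e^{O(\theta_a)} .$$
*At $\theta=\pi/2$, we have $i\theta_i\to3\pi$ and $i^2\theta_i'\to c_*$ for some $c_*>0$.*

*Proof.* We have $\cos\varphi=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi$. Thus $0<\varphi(\theta)<\theta$ for $\theta>0$, and $\varphi\le\pi/2$. Also, $1-\cos\varphi$ is $\theta^2$ times a positive analytic function. Hence $\varphi$ is smooth, with $\varphi(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$.

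It follows that $1/\varphi(\theta)-1/\theta$ lies between two positive constants and tends to $1/(3\pi)$ as $\theta\to0$. Summing along the orbit gives both claims about $\theta_i$. Since $\theta_i-\theta_{i+1}\asymp\theta_i^2$, we also get $\sum_{i\ge a}\theta_i^2\lesssim\theta_a$.

On $(0,\pi/2]$, the functions $1-\theta/\pi$, $\varphi/\theta$ and $\varphi'=(1-\theta/\pi)\sin\theta/\sin\varphi$ are bounded away from zero. Their expansions give
$$1-\theta/\pi=(\varphi/\theta)^3e^{O(\theta^2)},\qquad\varphi'=(\varphi/\theta)^2e^{O(\theta^2)} .$$
Multiply these identities along the orbit. The ratios telescope and the exponents form an absolutely convergent series, which proves the remaining claims. ∎

### A.3 Derivatives of the kernels

**Lemma 7.** *In (i) and (ii), the upper bounds hold for $0<\theta\le\pi/2$ and the lower bounds for $0<\theta\le\pi/3$.*

*(i) For $k\le L$,*
$$-\partial_\theta K_k(\cos\theta)\asymp(L+1-k)\frac{(1+k\theta)^2}{(1+L\theta)^4},\qquad\text{while}\qquad-\partial_\theta K_{L+1}(\cos\theta)\asymp\frac\theta{(1+L\theta)^3}.$$

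*(ii) We have $Z\asymp\Omega/L$ and $-\partial_\theta G(\cos\theta)\asymp L(1+\kappa\theta)^2/(1+L\theta)^4$.*

*(iii) We have $1-G(x^Tz)\lesssim\min(1,L|x-z|)$ and, for $d\ge3$, $\|G(x^T\cdot)\|_1\lesssim1/L$.*

*(iv) There is an absolute $t_0<1$ such that $|G'(-t)|\le\frac34G'(t)$ for $t_0\le t<1$.*

*Proof.* (i) Put $\Pi_k=\prod_{i=k-1}^{L-1}(1-\theta_i/\pi)$. Differentiating (1) gives
$$-\partial_\theta K_k=\Pi_k\Big[\theta_{k-1}'\sin\theta_{k-1}+\cos\theta_{k-1}\sum_{i=k-1}^{L-1}\frac{\theta_i'}{\pi-\theta_i}\Big].\tag{4}$$
For $k\le L$, Lemma 6 gives $\Pi_k\asymp(1+k\theta)^3/(1+L\theta)^3$, and the sum has the order of
$$\sum_{i=k-1}^{L-1}\frac1{(1+i\theta)(1+(i+1)\theta)}=\frac{L+1-k}{(1+(k-1)\theta)(1+L\theta)} .$$
The first term in the bracket is non-negative and at most a constant times the sum. Also $\cos\theta_{k-1}\ge1/2$ for $\theta\le\pi/3$. For $k=L+1$, only the first term remains.

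(ii) The estimate for layer $L+1$ is at most $1/L$ times that for layer $L$, and $\omega_{L+1}\le\omega_L$. Summing (i) therefore gives $-Z\,\partial_\theta G\asymp\Omega(1+\kappa\theta)^2/(1+L\theta)^4$. The left side integrates to $Z$ over $(0,\pi/2]$. Using $\kappa\le L$ for the upper bound and the interval $(0,1/L]$ for the lower bound yields $Z\asymp\Omega/L$.

(iii) By (ii), $-\partial_\theta G\lesssim L/(1+L\theta)^2$. Integrating from $0$ gives the first claim. Integrating up to $\pi/2$ gives $G(\cos\theta)\lesssim1/(L\theta)$. The second claim follows because $|G(-t)|\le G(t)$ for $t\ge0$ and $m\ge2$.

(iv) It suffices to treat each $K_k$. For $k\ge2$, we have $K_k=F\circ\rho$ with $F$ a positive series. Since $0\le\rho(-t)\le\rho(t)$, we get $0\le K_k'(-t)/K_k'(t)\le\rho'(-t)/\rho'(t)$, which tends to $0$ as $t\to1$.

For $k=1$, write $K_1=t\rho'(t)F(\rho(t))$, where $F$ is $\rho'$ times a positive series (here we use $L\ge2$). Then
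$$K_1'=(t\rho')'\,F(\rho)+t(\rho')^2F'(\rho).$$
Replacing $t$ by $-t$ multiplies the absolute value of the first term by at most $\rho'(\rho(-t))/\rho'(\rho(t))\to1/2$. It multiplies that of the second by at most $(\rho'(-t)/\rho'(t))^2\to0$. None of these bounds depends on $k$ or $L$. ∎

## B Proof of Theorem 1

As in Ju et al. (2022), we pass from Taylor coefficients to eigenvalues. We need only local averages of the coefficients, which lets us keep the constants independent of $L$. For a positive series $H=\sum_{j\ge1}h_jt^j$ and $r\ge1$, define
$$\psi_H(r)=\sum_jh_j\frac j{r^2}e^{-j/r^2}=\frac{tH'(t)}{r^2}\Big|_{t=e^{-1/r^2}},\qquad\psi(r)=\frac{Lr(r+\kappa)^2}{(r+L)^4}.$$
Then $\Psi(\ell)=\int_\ell^\infty\psi(r)r^{-m-1}dr$. The function $r\psi(r)$ is increasing, so for $A\ge1$,
$$\Psi(\ell)\gtrsim\psi(\ell)\ell^{-m},\qquad\Psi(A\ell)\ge A^{-m-1}\Psi(\ell).\tag{5}$$
Since $\arccos e^{-1/r^2}\asymp1/r$, Lemma 7(ii) gives $\psi_G\lesssim\psi$ for $r\ge1$, and $\psi_G\gtrsim\psi$ for $r$ above an absolute constant.

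**Step 1: upper bound.** By (3),
$$\lambda_\ell(H)\lesssim\int_1^\infty\psi_H(r)e^{-c\ell^2/r^2}r^{-m-1}dr,\tag{6}$$
as one sees by restricting the integral of the $j$-th term to $[\sqrt j,2\sqrt j]$. Take $H=G$ and bound $\psi_G$ by $\psi$. The range $r\ge\ell$ contributes at most $\Psi(\ell)$. On $r\le\ell$ we use $\psi(r)\le\ell\psi(\ell)/r$, which gives a contribution $\lesssim\psi(\ell)\ell^{-m}\lesssim\Psi(\ell)$.

**Step 2: lower bound.** Write $G=\sum_jg_jt^j$. By Lemma 7(iv), for large $r$ the even and the odd indices each carry at least $1/8$ of $\psi_G(r)$. For $r\ge A$, the indices $j<r^2/A^2$ carry at most $eA^{-2}\psi_G(r/A)\lesssim\psi(r)/A$. Fix a sufficiently large absolute $A$. Then, for all $r\ge A\ell$,
$$\psi(r)\lesssim\sum_{j\ge\ell^2,\ j\equiv\ell\ (2)}g_j\frac j{r^2}e^{-j/r^2}.$$
Multiply by $r^{-m-1}$ and integrate over $r\ge A\ell$. By (3),
$$\Psi(A\ell)\lesssim\sum_{j\ge\ell^2,\ j\equiv\ell\ (2)}g_jj^{-m/2}\lesssim\lambda_\ell .$$
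Now apply (5).

Finally, $\lambda_0(t^j)\ge\lambda_2(t^j)$ for all $j$: both vanish for odd $j$, and $t^j\ge0$ for even $j$. Hence $\lambda_0-K(0)=\lambda_0(G)\ge\lambda_2$. ∎

For $d\ge3$, Theorem 1, $\kappa\le L$ and Lemma 7(iii) give two bounds that we use repeatedly:
$$\lambda_\ell(G)\lesssim L^{-1}(1+\ell)^{1-m}\quad(\ell\ge0),\qquad\lambda_\ell\lesssim L\ell^{-d}\quad(\ell\ge1).\tag{7}$$

## C Proof of Theorem 2

### C.1 A diagonal lower bound on the Gram matrix

The sample may contain very close pairs, so the smallest eigenvalue is too crude for our purpose. We use a bound that charges each point separately. Bump functions at nearest-neighbor scales were used earlier by Rakhlin and Zhai (2019).

**Lemma 8.** *Take finitely many distinct points $x_i$, and let $D_i=\min(1,L\min_{j\ne i}|x_i-x_j|)$, with $D_i=1$ if there is only one point. For all real $a_i$,*
$$\sum_{i,j}a_ia_jG(x_i^Tx_j)\gtrsim\sum_iD_ia_i^2 .$$

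*Proof.* Fix a smooth function $\chi$ on $[0,\infty)$ that equals $1$ near $0$ and vanishes on $[1/4,\infty)$. For $s\in\{L,2L,4L,\dots\}$, define
$$\beta_s(x^Tz)=s^{m/2}\chi(s^2|x-z|^2),\qquad F_s=\sum_ia_i\beta_s(x_i^T\cdot).$$
If $D_i\ge L/s$, the $i$-th bump does not overlap any other. Hence $\|F_s\|^2\gtrsim\sum_{i:D_i\ge L/s}a_i^2$, and so
$$\sum_s\frac Ls\|F_s\|^2\gtrsim\sum_iD_ia_i^2 .$$

Let $Q_\ell=\sum_Y(\sum_ia_iY(x_i))^2$, where $Y$ runs over an orthonormal basis of harmonics of degree $\ell$. Then $\|F_s\|^2=\sum_\ell\lambda_\ell(\beta_s)^2Q_\ell$, while the quadratic form in the lemma equals $\sum_\ell\lambda_\ell(G)Q_\ell$.

The bounds $\|\beta_s\|_1\lesssim s^{-m/2}$ and $\|\Delta^d\beta_s\|_1\lesssim s^{2d-m/2}$ give $|\lambda_\ell(\beta_s)|\lesssim s^{-m/2}(1+\ell/s)^{-2d}$. Therefore, by Theorem 1,
$$\sum_s\frac Ls\lambda_\ell(\beta_s)^2\lesssim L\max(L,\ell)^{-d}\lesssim\lambda_\ell(G)\qquad(\ell\ge0).$$
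Multiplying by $Q_\ell$ and summing proves the lemma. ∎

### C.2 Leave-one-out notation

Assume $\delta\le1$ and add an independent test point $X_0$. Let $\mathbf K,\mathbf G$ be the Gram matrices of $K,G$ on $X_0,\dots,X_n$. Put $\mathbf A=\mathbf K^{-1}$, $\mathbf D=\mathrm{diag}(D_i)$ and $\|y\|_{\mathbf A}^2=y^T\mathbf Ay$.

The number $v_i=1/\mathbf A_{ii}$ is the squared distance, in the feature space of $K$, from the $i$-th point to the span of the others. Comparing with the nearest neighbor and using Lemma 7(iii) gives $v_i\lesssim D_i$. Together with Lemma 8,
$$\mathbf K\succeq\mathbf G\succeq c\mathbf D,\qquad v_i\asymp D_i .\tag{8}$$
Let $I_n$ denote interpolation at $X_1,\dots,X_n$. Block inversion gives the leave-one-out identity (Rippa, 1999)
$$f(X_0)-I_nf(X_0)=v_0\,(\mathbf A\mathbf f)_0,\qquad\mathbf f=(f(X_i))_{i=0}^n.\tag{9}$$

By rotation invariance, $(D_i,v_i)$ is independent of $X_i$. For $0<s\le1$, let
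$$J_s(x,z)=\frac{\mathbf 1\{L|x-z|<s\}}{L|x-z|}.$$
Since $m\ge2$, we have $\int J_s(x,z)\,d\mu(z)\lesssim sL^{-m}$. Also $\mathbf 1\{D_i<s\}/D_i\le\sum_{j\ne i}J_s(X_i,X_j)$. Thus
$$\mathsf E\big[\mathbf 1\{D_i<s\}/D_i\big]\lesssim s\delta,\qquad\mathsf E[1/D_i]\lesssim1.\tag{10}$$

Split $G=G_{\rm lo}+G_{\rm hi}$ into harmonic degrees $\ell\le n^{1/m}$ and $\ell>n^{1/m}$. By (7) and $\sum_\ell N_\ell\lambda_\ell(G)=1$,
$$G_{\rm lo}(1)\lesssim\tau,\qquad n\|G_{\rm hi}(x^T\cdot)\|^2\le n\max_{\ell>n^{1/m}}\lambda_\ell\lesssim\tau.\tag{11}$$
Write $G_{\rm lo}(x^Tz)=\phi(x)^T\phi(z)$, and let $\Phi$ have rows $\phi(X_i)^T$. Since $\Phi\Phi^T\preceq\mathbf G$, every vector $w$ satisfies
$$\|\Phi w\|_{\mathbf A}\le\|\Phi w\|_{\mathbf G^{-1}}\le|w|.\tag{12}$$

### C.3 The main estimates

Steps 1 and 2 hold for every $1\le n\le L^m$.

**Step 1: prove $\mathsf E(v_0-1)^2\lesssim\tau$.**

Let $\Theta$ be a feature map of $G$, so that $|\Theta(x)|=1$. Then
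$$v_0=\min_w\Big\{K(0)\Big(1-\sum_{j\ge1}w_j\Big)^2+\Big|\Theta(X_0)-\sum_{j\ge1}w_j\Theta(X_j)\Big|^2\Big\}.$$
Taking $w_j=1/n$ gives $v_0-1\le3|\bar\Theta|$, where $\bar\Theta=\frac1n\sum_{j\ge1}\Theta(X_j)$. Moreover, $\mathsf E|\bar\Theta|^2\le1/n+\lambda_0(G)\lesssim\tau$.

Dropping the first term in the minimum gives $1-v_0\le\zeta^T\mathbf G_*^{-1}\zeta$. Here $\zeta_j=G(X_0^TX_j)$, and a star refers to the points $X_1,\dots,X_n$ alone. Apply (12) to the low part of $\zeta$ and Lemma 8 to the high part:
$$(1-v_0)_+^2\le(1-v_0)_+\lesssim G_{\rm lo}(1)+\sum_{j\ge1}\frac{G_{\rm hi}(X_0^TX_j)^2}{D_j^*}.$$
Integrating first over $X_0$ and using (10) and (11) bounds the expectation by $O(\tau)$.

**Step 2: the noiseless error.** For $g=(I+nT)^{-1}f$, we prove
$$\mathsf E\|f-I_nf-g\|^2\lesssim\tau\|g\|^2.\tag{13}$$

Choose the representative of $g$ for which $f=g+nTg$ pointwise. Following the idea of Ju et al. (2021, 2022), we build trial coefficients from the sample values of $g$. Let
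$$a_i=g(X_i)+\nu,\qquad\nu=\frac1{n+1}\Big(n\int g\,d\mu-\sum_{i=0}^ng(X_i)\Big).$$
Then $\mathsf E\nu^2\le\|g\|^2/n$ and $\sum_ia_i=n\int g\,d\mu$. The latter identity cancels the constant part $K(0)$ of the kernel, leaving
$$\mathbf Ka-\mathbf f=\nu\mathbf G\mathbf 1+\xi^{\rm lo}+\xi^{\rm hi},\qquad\xi_i^\bullet=\sum_{j\ne i}\big[G_\bullet(X_i^TX_j)g(X_j)-T_\bullet g(X_i)\big].$$
Here $T_\bullet$ is the integral operator of $G_\bullet$. We show that each of the three vectors has $\mathsf E\|\cdot\|_{\mathbf A}^2\lesssim n\tau\|g\|^2$.

*The first vector.* We have $\|\mathbf G\mathbf 1\|_{\mathbf A}^2\le\sum_{i,j}\mathbf G_{ij}$. For $i\ne j$,
$$\mathsf E[\nu^2\mid X_i,X_j]\lesssim\frac{\|g\|^2}n+\frac{g(X_i)^2+g(X_j)^2}{n^2}.$$
Lemma 7(iii) then gives $\mathsf E[\nu^2|\mathbf G_{ij}|]\lesssim\|g\|^2/(nL)$. Including the diagonal, the total is $\lesssim(1+n/L)\|g\|^2\le n\tau\|g\|^2$.

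*The second vector.* Let $w_j=\phi(X_j)g(X_j)-\int\phi g\,d\mu$ and $w=\sum_{j=0}^nw_j$. Then $\xi_i^{\rm lo}=(\Phi w)_i-\phi(X_i)^Tw_i$. The $w_j$ are independent and centered, with $\mathsf E|w_j|^2\le G_{\rm lo}(1)\|g\|^2$. By (8), (10), (11), (12) and the independence of $D_i$ from $X_i$,
$$\mathsf E\|\xi^{\rm lo}\|_{\mathbf A}^2\lesssim\mathsf E|w|^2+\sum_i\mathsf E\frac{|w_i|^2}{D_i}\lesssim n\tau\|g\|^2.$$

*The third vector.* Write $\xi_0^{\rm hi}=\sum_{j\ge1}U_j$, where $U_j$ is the $j$-th summand in its definition. Given $X_0$, the $U_j$ are independent and centered, and $n\mathsf EU_1^2\lesssim\tau\|g\|^2$ by (11). Using $1/D_0\le1+\sum_{j\ge1}J_1(X_0,X_j)$, we obtain
$$\mathsf E\frac{(\xi_0^{\rm hi})^2}{D_0}\le n\mathsf EU_1^2+n\,\mathsf E[U_1^2J_1(X_0,X_1)]+n^2\,\mathsf EU_1^2\;\mathsf EJ_1(X_0,X_1).$$
Since $|G_{\rm hi}|\le1$ and $\|T_{\rm hi}g\|\le\|g\|$, the middle term is $\lesssim\delta\|g\|^2$. The last term is $\lesssim\delta\tau\|g\|^2$. As $\delta\le\min(1,\tau)$, the required bound follows from (8) and exchangeability.

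Now put $\alpha=\mathbf A\mathbf f$. By (8),
$$\sum_iv_i^2(\alpha_i-a_i)^2\lesssim(\alpha-a)^T\mathbf K(\alpha-a)=\|\mathbf Ka-\mathbf f\|_{\mathbf A}^2 .$$
Exchangeability gives $\mathsf E[v_0^2(\alpha_0-a_0)^2]\lesssim\tau\|g\|^2$. By (9),
$$f(X_0)-I_nf(X_0)-g(X_0)=v_0(\alpha_0-a_0)+v_0\nu+(v_0-1)g(X_0).$$
The second term is controlled by $v_0\lesssim1$. The third is controlled by Step 1 and the independence of $v_0$ from $X_0$. This proves (13).

**Step 3: the noise effect.**

Let $u_j$ be the interpolant of the data that equal $1$ at $X_j$ and $0$ at the other training points. Then $\hat f=I_nf+\sum_j\epsilon_ju_j$. Write $z=X_n$, $S_z=S(\cdot,z)$ and $\Sigma=\|S_z\|^2=\sum_\ell N_\ell s_\ell^2$. We prove
$$\mathsf E\|u_n-S_z\|^2\lesssim\tau^{1/3}\Sigma.\tag{14}$$

Let $K_z=K(z^T\cdot)$, and let $v$ be the squared feature-space distance from $z$ to the span of $X_1,\dots,X_{n-1}$. Then $vu_n=K_z-I_{n-1}K_z$. Condition on $z$ and apply (13), with $n-1$ samples, to $f=K_z$. The resulting $g$ is the section at $z$ of the kernel with eigenvalues $\lambda_\ell/(1+(n-1)\lambda_\ell)=s_\ell(1+O(1/n))$. Hence $\mathsf E\|vu_n-S_z\|^2\lesssim\tau\Sigma$. Step 1, with $n-1$ samples, then gives
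$$\mathsf E\big[v^2\|u_n-S_z\|^2\big]\lesssim\tau\Sigma.$$

For $0<s\le1$, let $\mathcal E$ be the event $L\min_{1\le j<n}|z-X_j|<s$. Outside $\mathcal E$ we have $v\gtrsim s$, so the contribution to (14) is $\lesssim\tau s^{-2}\Sigma$.

On $\mathcal E$, return to the $n+1$ points. We have $\mathcal E\subset\{D_n<s\}$, and $u_n(X_0)=-v_0\mathbf A_{0n}$ by (9). By (8),
$$\sum_iv_i^2\mathbf A_{in}^2\lesssim(\mathbf{AKA})_{nn}=\mathbf A_{nn}\lesssim1/D_n .$$
Exchangeability of $X_0,\dots,X_{n-1}$ and (10) yield
$$\mathsf E[\mathbf 1_{\mathcal E}\|u_n\|^2]\lesssim\frac1n\,\mathsf E\frac{\mathbf 1\{D_n<s\}}{D_n}\lesssim sL^{-m}.$$
The degrees $L\le\ell\le2L$ have $s_\ell\asymp L^{-m}$, so $\Sigma\gtrsim L^{-m}$. Also $\Pr(\mathcal E)\lesssim s$. The left side of (14) is therefore $\lesssim(\tau s^{-2}+s)\Sigma$. Take $s=\min(1,\tau^{1/3})$.

**Step 4: prove part (a).**

The noise is centered and independent of the inputs, so
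$$\mathsf E\|\hat f-\bar f\|^2=\mathsf E\|f-I_nf-g\|^2+n\sigma^2\,\mathsf E\|u_n-S_z\|^2 .$$
Since $\mathcal R=\|g\|^2+n\sigma^2\Sigma$, the first claim follows from (13) and (14). The triangle inequality gives the second.

**Step 5: prove part (b).**

Now let $\delta$ be arbitrary, and put $M=\max(L,n^{1/m})$. With probability at least $1/2$, the point $z$ is at distance $\gtrsim n^{-1/m}$ from the other training points. On this event, Lemma 8 gives $v\gtrsim L/M$.

The squared norm of $u_n$ in the reproducing kernel Hilbert space of $K$ is $1/v$. Split $u_n$ at a degree $R\ge1$. By Cauchy–Schwarz and (7),
$$1=u_n(z)\le\Big(\sum_{\ell\le R}N_\ell\Big)^{1/2}\|u_n\|+\Big(\frac1v\sum_{\ell>R}N_\ell\lambda_\ell\Big)^{1/2}\le CR^{m/2}\|u_n\|+C\sqrt{M/R}.$$
Taking $R$ to be a large multiple of $M$ gives $\|u_n\|^2\gtrsim M^{-m}$. Hence $\mathrm{MSE}\ge n\sigma^2\mathsf E\|u_n\|^2\gtrsim\sigma^2\min(1,\delta)$. ∎

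## D Proof of Theorem 3

We mark the second model by a tilde. Since $1-\eta_k=(L+1-k)/L$ and $\kappa\asymp L$, both sums in Definition 2 have order $\Omega/L$. Thus $\Lambda\asymp L$, and so $L\asymp\tilde L$. Theorem 1 gives $\lambda_\ell\asymp L^{-1}\ell^{1-m}$ for $1\le\ell\le L$.

Take any sequence $1\le\ell_1\ll L$. Steps 1 and 2 show that
$$\lambda_\ell/\tilde\lambda_\ell\to1\quad\text{uniformly for }1\le\ell\le\ell_1.\tag{15}$$

**Step 1: reduce both models to a common kernel.**

Choose integers with $\ell_1\ll R\ll j\ll L$. Put $a=\rho_j(0)$ and $U=\rho_j-a$. These do not depend on the model. Write
$$K=K_{\le j}+F\circ\rho_j,\qquad K_{\le j}=Z^{-1}\sum_{k\le j}\omega_kK_k .$$
By (1), $F$ is a non-negative combination of layer kernels of depth $L-j$. Expanding $F(a+U)$ in powers of $U$ shows that $H:=G-F'(a)U$ is a positive series, with
$$H'=K_{\le j}'+\big(F'(a+U)-F'(a)\big)U'.\tag{16}$$

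Let $t=e^{-1/r^2}$ with $1\le r\le R$. By Lemma 7(i) and $Z\asymp\Omega/L$, the first term in (16) contributes $\lesssim(j/L)^2\psi(r)$ to $\psi_H(r)$.

For the second term, Lemma 6 gives $1-a\asymp j^{-2}$ and
$$U(t)\lesssim\int_{\arccos t}^\infty\frac{\theta\,d\theta}{(1+j\theta)^3}\lesssim\frac R{j^3}.$$
Let $a_1=(1+a)/2$. Since $\arccos a_1\asymp\arccos a\to0$, Lemma 7(i) at depth $L-j$ gives $F'(a_1)\lesssim F'(a)$. For large $n$ we have $U(t)\le a_1-a$, so convexity of $F'$ yields
$$F'(a+U(t))-F'(a)\le\frac{U(t)}{a_1-a}F'(a_1)\lesssim\frac RjF'(a).$$
As $F'(a)U'\le G'$, the second term in (16) contributes $\lesssim(R/j)\psi(r)$.

Thus $\psi_H=o(\psi)$ uniformly on $[1,R]$. Everywhere, $\psi_H\le\psi_G\lesssim\psi$. By (6) and the computation after it, uniformly for $1\le\ell\le\ell_1$,
$$\lambda_\ell(H)\lesssim o(1)\Psi(\ell)+\Psi(R)=o(\lambda_\ell).$$
Hence $\lambda_\ell\sim F'(a)\lambda_\ell(U)$, and likewise for the second model.

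**Step 2: compute the coefficient $F'(a)$.**

Evaluate (4) at $\theta=\pi/2$. By Lemma 6, uniformly for $j<k\le L$, we have $\Pi_k\sim\eta_k^3$, and the first term in the bracket is negligible. Therefore
$$K_k'(0)\sim\eta_k^3\,\frac{c_*}\pi\sum_{i=k-1}^{L-1}\frac1{i^2}\sim\frac{c_*}{\pi L}\eta_k^2(1-\eta_k).$$
In the same range,
$$-\log K_k(0)\sim\sum_{i=k-1}^{L-1}\frac3i\sim-3\log\eta_k,\qquad\text{so}\qquad1-K_k(0)\sim1-\eta_k^3 .$$
The last relation also holds uniformly for $k\le j$, where both sides tend to $1$.

By Lemma 7(i), layer $L+1$ contributes a negligible amount compared with layer $L$, both to the slope at $0$ and to $Z=\sum_k\omega_k(1-K_k(0))$. The layers $k\le j$ carry a fraction $O(j^2/L^2)$ of the denominator in Definition 2. Consequently,
$$F'(a)U'(0)=\frac1Z\sum_{k>j}\omega_kK_k'(0)\sim\frac{c_*}{3\pi\Lambda}.$$
Since $\Lambda\sim\tilde\Lambda$, Step 1 now gives (15).

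**Step 3: compare the predictors.**

With $e_\ell=1/(1+n\lambda_\ell)$,
$$\mathsf E\|\bar f^{(1)}-\bar f^{(2)}\|^2=\sum_\ell\|f_\ell\|^2(e_\ell-\tilde e_\ell)^2+n\sigma^2\sum_\ell N_\ell(s_\ell-\tilde s_\ell)^2.\tag{17}$$
For $n^{1/m}<\ell\le L$ we have $s_\ell\asymp\lambda_\ell$ by (11). Thus
$$L^m\Sigma\gtrsim\sum_{n^{1/m}<\ell\le L}\frac1\ell\Big(\frac L\ell\Big)^{m-2}\to\infty .$$
We may therefore choose $n^{1/m}\le\ell_1\ll L$ with $(L/\ell_1)^{m-1}\ll L^m\Sigma$. We split (17) into three ranges.

- For $1\le\ell\le\ell_1$, the contribution is $o(\mathcal R)$ by (15).
- For $\ell>\ell_1$, both $e_\ell$ and $\tilde e_\ell$ tend to $1$ uniformly. By (7), $\sum_{\ell>\ell_1}N_\ell(s_\ell^2+\tilde s_\ell^2)\lesssim L^{-1}\ell_1^{1-m}=o(\Sigma)$. The contribution is again $o(\mathcal R)$.
- For $\ell=0$, we have $\lambda_0\ge K(0)\gtrsim Z^{-1}\sum_{j<k\le L}\omega_k(1-\eta_k)\eta_k^3\gtrsim1$, by Jensen's inequality and $\kappa\asymp L$. The contribution is $O(n^{-2})$, whereas $\mathcal R\gtrsim\sigma^2/n$.

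So (17) is $o(\mathcal R)$, which also implies $\tilde{\mathcal R}\sim\mathcal R$. Theorem 2(a), applied to both models, completes the proof. ∎

## E Proof of Theorem 4

**Step 1: part (a).**

By Theorem 2(b), $\delta\to0$ is necessary. Assume it, so that $\mathrm{MSE}\sim\mathcal R$. Since $ns_\ell^2\le\min(1/n,\lambda_\ell,n\lambda_\ell^2)$, (11) shows that Term B is $O(\tau)$.

Put $B=n\lambda_1$. By Theorem 1 and (5), $\ell^{-d}\lambda_1\lesssim\lambda_\ell\lesssim\lambda_1$ for $\ell\ge1$, and $\lambda_0\gtrsim\lambda_1$. Since $f$ is non-constant, dominated convergence shows that Term A tends to $0$ exactly when $B\to\infty$. Finally, (2) gives $\lambda_1\asymp(\kappa^2+E_d)/L^3$.

**Step 2: the error for polynomial targets.**

By Theorem 2, there is $\delta_0>0$ such that, for large $n$, $\mathrm{MSE}\asymp\mathcal R$ if $\delta\le\delta_0$, and $\mathrm{MSE}\gtrsim1$ otherwise. For a non-constant polynomial, Term A has order $(1+B)^{-2}$. So only $\delta\le\delta_0$ and $B\ge1$ can give a small error. In that range,
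$$\mathrm{MSE}\asymp B^{-2}+V,\qquad V=\frac1n\sum_{\ell=1}^L\ell^{m-1}\min(1,n\lambda_\ell)^2.\tag{18}$$
Indeed, in Term B the degree $0$ is dominated by the degree $1$. The degrees above $L$ contribute $O(\delta)$, while those in $[L/2,L]$ contribute $\gtrsim\delta$.

Suppose that $\lambda_\ell\asymp L^{-\gamma}\ell^{\gamma-m}$ for $\ell\le L$, with $\gamma<m$. By (2), this holds with $\gamma=1$ for middle and all-layer training, and with $\gamma=3$ for bottom training when $m\ge4$. Split the sum in (18) at $\ell=L\delta^{1/(m-\gamma)}$, where $n\lambda_\ell\asymp1$. This gives
$$\mathrm{MSE}\asymp\frac{L^{2\gamma}}{n^2}+\begin{cases}\delta^{\gamma/(m-\gamma)},&m>2\gamma,\\ \delta\log(2/\delta),&m=2\gamma,\\ \delta,&\gamma<m<2\gamma.\end{cases}\tag{19}$$

**Step 3: the table.**

Substitute $\delta=n/L^m$ in (19) and balance the two terms. The minima in the three cases have orders
$$n^{-2(m-\gamma)/(3m-2\gamma)},\qquad\sqrt{(\log n)/n},\qquad n^{-2(m-\gamma)/(m+2\gamma)} .$$
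Each minimizing depth has $\delta\to0$ and $B\to\infty$, so (19) applies there.

Two entries for bottom training remain. For $m=3$, (2) gives $V\asymp\delta$ and $B\asymp\delta\log L$, and $B\ge1$ forces $\log L\asymp\log n$. Minimizing $(\delta\log n)^{-2}+\delta$ gives $(\log n)^{-2/3}$. For $m=2$, (2) gives $B\asymp\delta$, so $\mathrm{MSE}\asymp1$ whenever $\delta\le\delta_0$.

For arbitrary rates, (2) gives $\lambda_\ell\gtrsim\lambda_1\ell^{1-m}$ for $\ell\le L$. Since $L\ge n^{1/m}$,
$$V\gtrsim\frac1n\sum_{1\le\ell\le n^{1/m}}\ell^{m-1}\min(1,B\ell^{1-m})^2 .$$
The right side increases with $B$. Let $B_*=n^{(m-1)/(3m-2)}$ if $m\ge3$, and $B_*=(n/\log n)^{1/4}$ if $m=2$. At $B=B_*$ the right side has order $B_*^{-2}$. Thus $B^{-2}+V\gtrsim B_*^{-2}$ for every $B$, and this is the order in the last column.

**Step 4: part (c).**

Let $m\ge4$. The condition $L\le L_*=n^{(2m+1)/(9m-6)}$ is equivalent to $L^6/n^2\le\delta^{3/(m-1)}$. In particular, $B\to\infty$ for both bottom and all-layer training. With $\gamma=3$, each case of (19) gives $\mathrm{MSE}_{\rm bottom}\lesssim\delta^{3/(m-1)}$. With $\gamma=1$, it gives $\mathrm{MSE}_{\rm all}\asymp\delta^{1/(m-1)}\to0$. This proves the first claim.

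Now let $m\ge7$, $k=\lceil n^{1/(3m-2)}\rceil$ and $L=\lceil L_*\rceil$. Then $L^3\asymp nk^{3-m}$, so (2) gives
$$n\lambda_\ell\asymp(k/\ell)^{m-1}+(k/\ell)^{m-3}\qquad(1\le\ell\le L).$$
Hence $B\asymp k^{m-1}$ and, because $m>6$, $V\asymp k^m/n$. Both terms in (18) have order $n^{-2(m-1)/(3m-2)}$. For all-layer training, both terms in (19) are at most of this order only if $L\asymp n^{(2m-1)/(3m-2)}$. ∎

## F Proof of Proposition 5

**Step 1: expand the eigenvalues.** We use the endpoint method of Bietti and Bach (2021), carried to higher order.

For each kernel $H$ in the proposition, $H(\cos\theta)$ is smooth on $[0,\pi]$. For $K$ this follows from Lemma 6. For $K_b^{\rm Two}$ it follows from $\arccos u=2\arcsin(\sqrt{1-b^2}\,\sin(\theta/2))$. So $H$ is a smooth function of $\sqrt{1-t}$ near $t=1$, and of $\sqrt{1+t}$ near $t=-1$. Removing the odd terms of these two Taylor expansions gives
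$$H(t)=\sum_{i<2d}\big[a_i(1-t)^{i+1/2}+b_i(1+t)^{i+1/2}\big]+H_0(t),\qquad H_0\in C^{2d}[-1,1].$$
Applying $\Delta^d$ shows that $\lambda_\ell(H_0)=O(\ell^{-2d})$. Rodrigues' formula gives
$$\lambda_\ell\big((1-t)^{i+1/2}\big)=c_{i,d}\,\frac{\Gamma(\ell-i-1/2)}{\Gamma(\ell+i+d-1/2)},\qquad c_{i,d}\ne0,$$
which is the reciprocal of a polynomial in $\ell$ of degree $d+2i$. Replacing $1-t$ by $1+t$ multiplies it by $(-1)^\ell$. Thus, along even $\ell$ and along odd $\ell$, $(\ell+1)^d\lambda_\ell(H)$ is a polynomial in $1/(\ell+1)$ plus $O(\ell^{-d})$.

**Step 2: bound the eigenvalues from below.**

For $H=K$, Theorem 1 gives $\inf_{\ell\ge0}(\ell+1)^d\lambda_\ell(H)>0$. The same holds for $H=K_b^{\rm Two}$ with $b>0$. Indeed, this kernel has $a_0\ne0$ and is smooth at $t=-1$, so $\ell^d\lambda_\ell(H)$ has a non-zero limit. All of its Taylor coefficients are positive, so every eigenvalue is positive.

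**Step 3: show that the ratios are bounded multipliers.**

Let $H$ be any kernel from Step 1, and let $\tilde H$ be any kernel from Step 2. Dividing the expansions gives
$$\frac{\lambda_\ell(H)}{\lambda_\ell(\tilde H)}=\sum_{i<d}\frac{A_i+(-1)^\ell B_i}{(\ell+1)^i}+r_\ell,\qquad|r_\ell|\le C(\ell+1)^{-d},$$
with constants depending on the two kernels. Each term defines a bounded operator on $L^q(\mu)$ for all $1\le q\le\infty$:

- The multiplier $(-1)^\ell$ is the map $g(x)\mapsto g(-x)$.
- The multiplier $1/(\ell+1)=\int_0^1s^\ell ds$ is an average of Poisson integrals, and hence a contraction.
- The multiplier $r_\ell$ has a bounded kernel, since $\sum_\ell N_\ell|r_\ell|<\infty$.

The integral operator of $H$ is therefore that of $\tilde H$ composed with a bounded operator on $L^q$. Hence $\mathcal F_q(H)\subseteq\mathcal F_q(\tilde H)$, which gives the equality and the inclusion in the proposition. The inclusion is strict because $K_0^{\rm Two}$ is the sum of a linear function and an even function, so that $\lambda_3(K_0^{\rm Two})=0$. ∎
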